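# Collapsibility of exponential tilting over candidate models in quantile regression with nonignorable nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a logistic nonignorable response mechanism, the outcome law of nonrespondents is that of respondents tilted by $e^{\gamma y}$. Model averaging applies this tilt inside candidate models that omit covariates. We ask which tilt $e^{\delta y}$, if any, remains exact when a covariate of the mechanism is omitted. The setting is a linear quantile model with independent errors, in which the omitted covariates have residuals independent of the retained ones. Exactness is characterized by Boolean convolution powers, and the smoothness of the error sets a sharp threshold. If the error density is holomorphic in a strip of half-width $a$, omission can preserve, enlarge or reverse the tilt only when $|\delta|\le\pi/a$. For logistic errors we determine all attainable pairs $(\gamma,\delta)$. For normal errors the only nonzero tilts come from bridge distributions, and for bounded covariates no tilt is exact. We also show that the original tilt overcorrects in correct candidates, bound the error sharply, and deduce that the averaging weights can fail to be parsimonious.

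## 1 Introduction

Exponential tilting is a standard tool for outcomes that are missing not at random. When the log odds of nonresponse are linear in the outcome, one scalar $\gamma$ links the conditional laws of respondents and nonrespondents. Kim and Yu (2011) based kernel imputation on this fact, and Shao and Wang (2016) estimated $\gamma$ with an instrument. More recently, Cheng et al. (2026) tested the logistic specification and Bücker (2026) studied weak instruments. In these works the covariates of the mechanism are conditioned on throughout.

Model averaging for quantile regression combines fits that use different covariates (Lu and Su 2015). Xiong, Deng and Wang (2025) joined the two ideas in their semiparametric model averaging (SMA) procedure. It estimates $\gamma$ once, and then fits each candidate by tilted kernel imputation on that candidate's own covariates. This raises a question that appears not to have been asked: *after covariates are dropped, is the tilt $\gamma$, or any other tilt, still correct?*

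The closest literature concerns collapsibility of logistic models. Whittemore (1978) and Guo and Geng (1995) gave conditions for collapsing over discrete variables, and Stanghellini and Doretti (2019) related marginal and conditional coefficients for a binary one. An omitted variable that is independent of the regressors attenuates their coefficients (Gail et al. 1984; Neuhaus et al. 1991). In that case Wang and Louis (2003) found the laws that retain the logistic form, called bridge distributions. For a dependent normal variable, Lin et al. (1998) gave approximations. Our problem differs because the regressor in the logistic model is the outcome itself. The omitted covariates may drive both the outcome and the response, and their joint law is arbitrary.

The aim of this paper is to solve this dependent problem. We first give a necessary and sufficient condition for a tilt to be exact. We then show that the attainable tilts are governed by the distance from the real axis to the nearest singularity of the error density. For example, with logistic errors of scale $\sigma$, the original tilt can survive the omission of a covariate of the mechanism if and only if $|\gamma|\sigma\le1$. With normal errors, a nonzero tilt forces both the independence that Wang and Louis assume and their bridge law.

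These results matter for SMA. Under ignorable nonresponse, a covariate that predicts only the response indicator can be dropped without bias. Under nonignorable nonresponse, dropping it makes the imputation overshoot at every quantile level. The smallest correct quantile model is then estimated inconsistently.

The paper is organized as follows. Section 2 defines and characterizes exact tilts. Section 3 determines which tilts survive omission. Section 4 studies the bias and the weights of SMA, and Section 5 gives a correction. All proofs are in the Appendix.

## 2 Model and tilting within a candidate

### 2.1 Model specification

Let $x\in\mathbb R^p$ have first coordinate $1$, fix $\tau\in(0,1)$, and let $r=1$ indicate that $y$ is observed. Assume
$$
y=\beta^\top x+\varepsilon,\qquad
\Pr(r=1\mid x,y)=\frac1{1+\exp(\varphi^\top x+\gamma y)},\tag{2.1}
$$
where $\varepsilon$ is independent of $x$, with density $q$ and $\tau$-quantile zero.

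A candidate is an index set $I$ containing $1$. It retains $x_I$ and omits $x_{-I}$. We call it *correct* if it contains the support of $\beta$, and *deficient* if $\varphi^\top x$ is not almost surely a function of $x_I$.

Let $F$, $F_1$ and $F_0$ be the laws of $y$ given $x_I$ in the population, among respondents and among nonrespondents. Imputation with tilt $\delta$ replaces $F_0$ by
$$
\tilde F_0^{\delta}(dy\mid x_I)=\frac{e^{\delta y}F_1(dy\mid x_I)}{\int e^{\delta y'}F_1(dy'\mid x_I)}.\tag{2.2}
$$
Put $\tilde F=\Pr(r=1\mid x_I)F_1+\Pr(r=0\mid x_I)\tilde F_0^\gamma$ and $\rho_\tau(e)=e\{\tau-1(e\le0)\}$. The population version of the candidate criterion (3.2) in Xiong et al. (2025) is
$$
L_I(b)=E\int\rho_\tau(y-b^\top x_I)\,\tilde F(dy\mid x_I).\tag{2.3}
$$

We say that $\delta$ is an *exact tilt* for $I$ if $\tilde F_0^\delta=F_0$ almost surely. By Bayes' formula, this means that for some unrestricted function $g$,
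$$
\frac{\Pr(r=0\mid x_I,y)}{\Pr(r=1\mid x_I,y)}=\exp\{g(x_I)+\delta y\}.\tag{2.4}
$$
A law with finite mean is determined by its expected check loss as a function of the predicted value. Exactness is therefore what makes the imputed conditional loss correct at every prediction. If $I$ is not deficient, then $\gamma$ is exact.

### 2.2 Characterization of exact tilts

The first condition describes the omitted covariates.

**(A1)** $x_{-I}=\Gamma(x_I)+\zeta$ for some function $\Gamma$, where $\zeta$ is independent of $x_I$.

Write $Z=\beta_{-I}^\top\zeta$, $V=\varphi_{-I}^\top\zeta$ and $U=Z+\varepsilon$. There are then functions $\mu$ and $T$ of $x_I$ such that
$$
y=\mu+U,\qquad \varphi^\top x+\gamma y=T+V+\gamma U.\tag{2.5}
$$
The candidate is deficient exactly when $V$ is not constant.

**(A2)** The law of $T$ is not purely atomic.

Condition (A1) holds for every candidate if the covariates are independent, or jointly normal with any covariance. It does not restrict the dimension, moments or internal dependence of $\zeta$. Condition (A2) asks that the retained covariates move the log odds continuously, either directly or through $y$.

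For a probability law $\nu$ on $(0,\infty)$, define its odds function by
$$
H_\nu(t)=\Big\{\int\frac{\nu(d\xi)}{1+e^t\xi}\Big\}^{-1}-1 .
$$
Let $D_c=\{z\in\mathbb C:|\operatorname{Im}z|<c\}$. The next lemma collects standard facts.

**Lemma 1.** *The function $H_\nu$ determines $\nu$, satisfies $H_\nu>0$ and $H_\nu'>0$ on $\mathbb R$, and extends holomorphically to $D_\pi$. For each $h>0$, there is a unique law $\nu^{\uplus h}$ on $(0,\infty)$ with odds function $hH_\nu$.*

The law $\nu^{\uplus h}$ is the Boolean convolution power of noncommutative probability (Speicher and Woroudi 1997).

**Theorem 1 (Characterization).** *Under (A1)–(A2), $\delta$ is exact if and only if there is a law $\nu$ on $(0,\infty)$ such that*
$$
\mathrm{Law}\big(e^{V+\gamma U}\mid U\big)=\nu^{\uplus\exp(\delta U)}\quad\text{almost surely.}\tag{2.6}
$$
*In particular, $\delta=0$ is exact if and only if $V+\gamma U$ is independent of $U$.*

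For any $(\gamma,\delta)$, equation (2.6) has many solutions $(U,V)$, since $\nu$ and the law of $U$ can be chosen freely. The regression model adds the requirement that $U$ contain the independent summand $\varepsilon$. The next section works out its effect.

## 3 Tilts that survive omission

For $0<\lambda<1$, the bridge density of Wang and Louis (2003) and its defining property are
$$
b_\lambda(v)=\frac{\sin\pi\lambda}{2\pi(\cosh\lambda v+\cos\pi\lambda)},\qquad
\int\frac{b_\lambda(v)\,dv}{1+e^{s+v}}=\frac1{1+e^{\lambda s}}.\tag{3.1}
$$
If $V\sim b_\lambda$ is independent of $Z$, then $\delta=\lambda\gamma$ is exact. Attenuation is thus possible under every error law. To see what else is possible, we use the following condition for a number $0<a<\infty$.

**(A3)** The density $q$ extends holomorphically to $D_a$ and is bounded on $D_c$ for every $c<a$.

For errors of scale $\sigma$, this holds with $a=\pi\sigma$ for the logistic law and with $a=\sigma\sqrt k$ for Student's $t_k$ law. It holds with every $a$ for the normal law.

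**Theorem 2 (Threshold).** *Under (A1)–(A3), if $\delta$ is an exact tilt for a deficient candidate, then at least one of the following holds:*

- *(i) $|\delta|<\pi/a$;*
- *(ii) $\delta=\lambda\gamma$ with $0<\lambda<1$;*
- *(iii) $\delta=\gamma$ and $|\gamma|=\pi/a$.*

Above the threshold $\pi/a$, an exact tilt must therefore be a strict attenuation of $\gamma$. No pair can be removed from the list, even on the boundary.

**Theorem 3 (Sharpness).** *Let $\varepsilon$ be logistic with scale $\sigma$, and put $a=\pi\sigma$. For every $(\gamma,\delta)$ satisfying (i), (ii) or (iii), there is a model (2.1) with a deficient candidate that satisfies (A1)–(A2), omits at most two covariates, and has exact tilt $\delta$.*

For normal errors the threshold is zero, and the proof of Theorem 2 also identifies the design.

**Corollary 1 (Normal errors).** *Assume (A1)–(A2), let $\varepsilon$ be normal, and let $I$ be deficient. A tilt $\delta\ne0$ is exact if and only if $\delta=\lambda\gamma$ for some $0<\lambda<1$, $V$ is independent of $Z$, and $V$ has density $b_\lambda$ up to translation.*

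Hence a nonzero $\gamma$ never survives under normal errors, whatever the law of $\zeta$. If the covariates are also normal, a deficient candidate has no nonzero exact tilt. For bounded covariates, no smoothness of the error is needed.

**Theorem 4 (Bounded covariates).** *Assume (A1)–(A2) and $\gamma\ne0$. If $(Z,V)$ is bounded, then a deficient candidate has no exact tilt.*

**Remark 1.** The case $\gamma=0$ compares two forms of sensitivity analysis. One adds an unmeasured covariate to an ignorable logistic model (Rosenbaum and Rubin 1983). The other postulates the tilt (2.4) directly (Scharfstein et al. 1999). Under (A1)–(A2), the first produces no nonzero tilt when errors are normal. With logistic errors it produces exactly the tilts $|\delta|<1/\sigma$.

**Remark 2.** Condition (A2) cannot be dropped. Let $T=0$, $\varepsilon\sim N(0,1)$ and $\gamma\ne0$. Take $V$ Bernoulli and $Z\in\{0,\gamma\}$, with conditional odds $e^{V+\gamma^2/2}$ for $Z=\gamma$. The density of $U$ given $V$ is proportional to $q(u)(1+e^{V+\gamma u})$. Thus $U$ and $V$ are independent among respondents, and $\gamma$ is exact.

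## 4 Asymptotic behaviors of SMA

We now measure the effect of using $\gamma$ in a correct but deficient candidate. Conditions (A1)–(A3) are not needed in this section. Define
$$
\Lambda(x_I)=E(e^{\varphi^\top x}\mid x_I)\,E(e^{-\varphi^\top x}\mid x_I).
$$
It exceeds one exactly when $\varphi^\top x$ is conditionally nonconstant. For normal covariates, $\log\Lambda=\operatorname{Var}(\varphi^\top x\mid x_I)$.

**Theorem 5 (Overcorrection).** *Let $I$ be correct and $\gamma\ne0$. Whenever $1<\Lambda(x_I)<\infty$ and $0<F(c\mid x_I)<1$,*
$$
0<\operatorname{sgn}(\gamma)\{F(c\mid x_I)-\tilde F(c\mid x_I)\}
\le\Pr(r=0\mid x_I)\,\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}.\tag{4.1}
$$
*For each $\Lambda>1$, the last factor is the smallest possible.*

When $\gamma>0$, large outcomes are more often missing and the quantiles of respondents need an upward correction. The theorem says that (2.2) always moves them too far.

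For the weights, fix $p$ and a finite candidate set, and pad coefficient vectors with zeros. Let $L(b)=E\rho_\tau(y-b^\top x)$. SMA chooses $\hat w$ in the simplex to minimize
$$
\hat L_n\Big(\sum_Iw_I\hat\beta_I\Big)+\frac{\phi_n}{n}\sum_Iw_I|I|,
$$
where $\hat L_n$ estimates $L$ by imputation given the whole of $x$. We assume the following.

**(B1)** $q>0$ on $\mathbb R$, $E|\varepsilon|+E\|x\|<\infty$, the coordinates of $x$ are linearly independent, and $\Lambda$ is bounded for each correct candidate.

**(B2)** Each $\hat\beta_I$ converges in probability to a minimizer $\beta_I^\circ$ of (2.3), $\hat L_n\to L$ in probability uniformly on compact sets, and $\phi_n=o(n)$.

Condition (B2) grants that the sample criteria estimate their population versions. The failure below is therefore not caused by smoothing or by the estimation of $\gamma$.

**Theorem 6 (Failure of parsimony).** *Assume (B1)–(B2) and $\gamma\ne0$. Let $I$ be correct and deficient.*

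- *(i) $\gamma\{\Pr(y\le\beta_I^{\circ\top}x)-\tau\}>0$. In particular, $\hat\beta_I$ is inconsistent for $\beta$.*
- *(ii) If some candidate is correct and not deficient, then $\Pr(\hat w_I\le1-c)\to1$ for some $c>0$.*
- *(iii) Suppose, in addition, that all candidates are correct, $x$ is centrally symmetric about its mean, $q$ is symmetric and unimodal, and $\gamma(\tau-\frac12)\ge0$. Then the total weight of deficient candidates tends to zero in probability.*

Lemma 2 and Theorem 3 of Xiong et al. (2025) assert consistency of the candidate estimators and concentration of the weights on the smallest correct model. With imputation on $x_I$ alone, both conclusions fail in the setting of (ii) when that model is deficient. In their main simulation, the covariates of the mechanism are also the two strongest predictors of $y$, so no correct candidate is deficient.

## 5 Implementation

Estimating a separate tilt for each candidate is not a general remedy, because Corollary 1 and Theorem 4 show that there may be no correct value to estimate. One can instead tilt by the full odds. The familiar identity $E(1-r\mid x,y)=E(re^{\varphi^\top x+\gamma y}\mid x,y)$ gives, for integrable $h(y)$,
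$$
E\{h(y)\mid x_I,r=0\}=
\frac{E\{e^{\varphi_{-I}^\top x_{-I}+\gamma y}h(y)\mid x_I,r=1\}}
{E\{e^{\varphi_{-I}^\top x_{-I}+\gamma y}\mid x_I,r=1\}}
$$
for every candidate and every design. It therefore suffices to multiply the kernel weight of respondent $j$ by $\exp(\hat\varphi_{-I}^\top x_{j,-I})$. The population criterion then equals the full-data risk.

This change leaves the dimension of the kernel unchanged, and the first phase of SMA already supplies $\hat\varphi$. Imputation given the whole of $x$, as in the sampling variant in Section 5 of Xiong et al. (2025), also avoids this bias.

## Conclusion

Under (A1)–(A2), an exponential tilt is exact in a submodel precisely when the conditional laws of the omitted odds are the Boolean powers (2.6). Smooth errors restrict this at the sharp threshold $\pi/a$. With normal errors or bounded covariates, a nonzero $\gamma$ remains exact if and only if the candidate is not deficient.

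Theorems 1–5 hold in every dimension, while Theorem 6 concerns a fixed candidate set. The construction in Theorem 3 uses two dependent omitted covariates. We do not know whether a nonzero $\gamma$ can survive in a deficient candidate whose omitted covariates are mutually independent.

## Appendix. Proofs

### Proof of Lemma 1

A Stieltjes function has the form
$$
S(z)=c_0/z+c_1+\int_{(0,\infty)}(z+v)^{-1}\varsigma(dv),\qquad z>0,
$$
with unique $c_0,c_1\ge0$ and a unique positive measure $\varsigma$. A complete Bernstein function is $z$ times a Stieltjes function. A nonzero function is Stieltjes if and only if its reciprocal is complete Bernstein (Schilling et al. 2012, Theorems 6.2 and 7.3).

The substitution $v=1/\xi$ shows that the functions $S_\nu(z)=\int(1+z\xi)^{-1}\nu(d\xi)$ are exactly the Stieltjes functions with $S(0+)=1$ and $S(\infty)=0$. It also shows that $S_\nu$ determines $\nu$. Now $1/S_\nu$ is complete Bernstein with constant term one, and hence so is $1+h(1/S_\nu-1)$. The reciprocal of the latter is Stieltjes with the required limits, and defines $\nu^{\uplus h}$.

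On compact subsets of $D_\pi$, $|1+e^t\xi|$ is bounded below uniformly in $\xi>0$. So $S_\nu(e^t)$ is holomorphic on $D_\pi$. For nonreal $t$ its imaginary part is nonzero. For real $t$ it lies in $(0,1)$ and has negative derivative. The claims about $H_\nu$ follow. ∎

### Proof of Theorem 1

Let $\nu_u$ be the law of $e^{V+\gamma U}$ given $U=u$. Since $(U,V)$ is independent of $x_I$, the left side of (2.4) equals $H_{\nu_U}(T)$. Under (2.6) this is $H_\nu(T)e^{-\delta\mu}e^{\delta y}$, so $\delta$ is exact.

Conversely, exactness makes $e^{-\delta U}H_{\nu_U}(T)$ a function of $x_I$. By Fubini's theorem there is $u_0$ such that, for almost every $u$ under the law of $U$,
$$
e^{-\delta u}H_{\nu_u}(T)=e^{-\delta u_0}H_{\nu_{u_0}}(T)\quad\text{almost surely.}
$$
By (A2), these two analytic functions agree on an uncountable set, and hence everywhere. Lemma 1 gives (2.6) with $\nu=\nu_{u_0}^{\uplus\exp(-\delta u_0)}$. ∎

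With $H=H_\nu$, we will use (2.6) in the following form: for almost every $u$ and all real $t$,
$$
E\Big\{\frac1{1+e^{t+V+\gamma u}}\,\Big|\,U=u\Big\}=\frac1{1+e^{\delta u}H(t)}.\tag{S.1}
$$

### Proof of Theorem 2

Assume that (i) fails, so that $|\delta|a\ge\pi$. Define
$$
f(u)=Eq(u-Z),\qquad N(u,s)=E\frac{q(u-Z)}{1+e^{s+V}}.
$$
By (A3) and bounded convergence, $f$ is holomorphic on $D_a$ and $N$ is holomorphic on $D_a\times D_\pi$. On the real line $f$ is the density of $U$, so its zeros in $D_a$ are isolated. Equation (S.1) and continuity give
$$
N(u,t+\gamma u)\{1+e^{\delta u}H(t)\}=f(u),\qquad (u,t)\in\mathbb R^2.\tag{S.2}
$$

*Case 1: $-1\le\gamma/\delta<1$.* By the identity theorem, (S.2) holds on the convex domain
$$
\mathcal D=\{(u,t):u\in D_a,\ t\in D_\pi,\ t+\gamma u\in D_\pi\}.
$$
For $t$ near zero put $u(t)=\{i\pi-\log H(t)\}/\delta$, so that the factor in braces in (S.2) vanishes.

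Take $t=i\theta$ with $\theta>0$ small. Since $H(0)>0$ and $H'(0)>0$, the angle $\alpha=\arg H(i\theta)$ is positive and small. Therefore
$$
|\operatorname{Im}u(t)|=\frac{\pi-\alpha}{|\delta|}<a,\qquad
\operatorname{Im}\{t+\gamma u(t)\}=\theta+\frac\gamma\delta(\pi-\alpha)\in(-\pi,\pi).
$$
Thus $(u(t),t)\in\mathcal D$ for all $t$ in a disc about $i\theta$, and $f(u(t))=0$ on this disc. As $u(t)$ is nonconstant, this contradicts the isolation of the zeros of $f$. So Case 1 cannot occur.

*Case 2: $\lambda=\delta/\gamma\in(-1,0)\cup(0,1]$.* This covers all remaining pairs. Put $A=|\gamma|a\ge\pi/|\lambda|$. If $A=\pi$, then $\lambda=1$ and (iii) holds. Assume from now on that $A>\pi$.

Let $J(t)=e^{-\lambda t}H(t)$ and $s=t+\gamma u$. Equation (S.2) becomes
$$
N\Big(\frac{s-t}\gamma,s\Big)\{1+e^{\lambda s}J(t)\}=f\Big(\frac{s-t}\gamma\Big).\tag{S.3}
$$
Setting $s=0$ extends $J$ meromorphically to $D_A$, as $f(-t/\gamma)/N(-t/\gamma,0)-1$. After clearing this denominator, the identity theorem gives (S.3) for $s\in D_\pi$ and $t\in D_{A-\pi}$, away from the poles of $J$.

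We claim that on $D_{A-\pi}$ the function $J$ omits the sector
$$
\{-e^{-\lambda s}:s\in D_\pi\}=\{z\ne0:|\arg(-z)|<\pi|\lambda|\}.
$$
Suppose that $J(t_0)=-e^{-\lambda s_0}$ with $s_0\in D_\pi$. Near $t_0$, put $s(t)=s_0-\lambda^{-1}\log\{J(t)/J(t_0)\}$. Then (S.3) gives $f(\{s(t)-t\}/\gamma)=0$, so $s(t)-t$ is constant. It follows that $e^{\lambda t}J(t)$ is constant near $t_0$, and hence on $D_{A-\pi}$. This contradicts $H'>0$ and proves the claim.

Near a zero or a pole, $J$ would take values in the omitted sector, so it has neither. The principal logarithm $\log J$ is therefore holomorphic on $D_{A-\pi}$. It is real on $\mathbb R$ and satisfies $|\operatorname{Im}\log J|\le\pi(1-|\lambda|)$.

A holomorphic map $D_b\to D_c$ that is real on $\mathbb R$ has derivative at most $c/b$ in modulus at real points. This is the Schwarz lemma, after real translations and conjugation by the maps $\tanh(\pi z/4b)$ and $\tanh(\pi z/4c)$ onto the unit disc. Letting $c\downarrow\pi(1-|\lambda|)$, we obtain
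$$
\Big|\frac{H'(t)}{H(t)}-\lambda\Big|\le\frac{\pi(1-|\lambda|)}{|\gamma|a-\pi}\le|\lambda|,\qquad t\in\mathbb R.\tag{S.4}
$$
The second inequality is equivalent to $|\delta|a\ge\pi$.

Since $H'/H>0$, (S.4) excludes $\lambda<0$. If $\lambda=1$, it gives $H(t)=Ce^t$. Then (S.1) and Lemma 1 give $V=\log C$, contrary to deficiency. Hence (ii) holds. ∎

### Proof of Corollary 1

Let $\delta\ne0$ be exact. Condition (A3) holds for every $a$, so Theorem 2 gives $\lambda=\delta/\gamma\in(0,1)$. Letting $a\to\infty$ in (S.4) gives $H(t)=Ce^{\lambda t}$. By (S.1),
$$
E\{(1+e^{s+V})^{-1}\mid U\}=(1+Ce^{\lambda s})^{-1}\quad\text{for all real }s.
$$
Lemma 1 and (3.1) show that $V$ is independent of $U$ and has a translated bridge law. Dividing the joint characteristic function of $(U,V)$ by the nonvanishing characteristic function of $\varepsilon$ shows that $V$ is independent of $Z$. The converse follows from (3.1). ∎

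### Proof of Theorem 3

It suffices to construct $(Z,V)$, independent of $\varepsilon$. We then take $Z$ and $V$ as the omitted covariates and retain an independent continuous covariate $x_2$, with $y=Z+\varepsilon$ and log odds $x_2+V+\gamma y$. Translating $\varepsilon$ does not affect exactness, so we center it. Its characteristic function is then $a\omega/\sinh(a\omega)$.

In case (ii), which includes $\gamma=\delta=0$, take $Z=0$ and $V\sim b_\lambda$. Otherwise choose $\kappa\in(0,1)$ such that
$$
0<\theta:=|\delta-\kappa\gamma|a\le\pi(1-\kappa).
$$
All small $\kappa$ work in case (i), and every $\kappa$ works in case (iii).

Put $c=\delta/\kappa-\gamma$ and $f(u)=(\varrho/\pi)\operatorname{sech}(\varrho u)$, with $\varrho>0$ small. We aim for the joint density
$$
p(u,v)=f(u)\,b_\kappa(v-cu)
$$
of $(U,V)$. Under this density, $V+\gamma U=\delta U/\kappa+B$, where $B\sim b_\kappa$ is independent of $U$. By (3.1), the marginal odds are $e^{\kappa T+\delta U}$, so $\delta$ is exact. It remains to split off the logistic summand from $U$.

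We use the classical inversion of logistic convolution by imaginary shifts (cf. Hirschman and Widder 1955). For $v\ne cz$, define
$$
p_0(z,v)=\frac1{2a}\int_{-a}^ap(z+is,v)\,ds,
$$
which is real by conjugate symmetry. We show that it is positive for small $\varrho$.

Let $\alpha=\pi\kappa$ and
$$
k(z)=\frac{\sin\alpha}{\cosh z+\cos\alpha}
=\frac1{2i}\Big(\tanh\frac{z+i\alpha}2-\tanh\frac{z-i\alpha}2\Big).
$$
Using $\operatorname{Im}\tanh\{(X+is)/2\}=\sin s/(\cosh X+\cos s)$, we find for real $X\ne0$ that
$$
G(X):=\int_{-\theta}^\theta k(X+is)\,ds
=\log\frac{\cosh X+\cos(\alpha-\theta)}{\cosh X+\cos(\alpha+\theta)}>0.
$$
Moreover, there is a constant $C$ such that
$$
\int_{-\theta}^\theta|k(X+is)|\,ds\le C\,G(X),\qquad X\ne0.\tag{S.5}
$$
Indeed, both sides are continuous and positive for $X\neq0$, and both have exact order $e^{-|X|}$ at infinity. If $\alpha+\theta<\pi$, both have positive finite limits at zero. If $\alpha+\theta=\pi$, then $k$ has simple poles at $\pm i\theta$, and both have exact order $\log(1/|X|)$ at zero.

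As $\varrho\to0$,
$$
\frac{f(z+is)}{f(z)}=\frac1{\cos\varrho s+i\tanh(\varrho z)\sin\varrho s}\to1
$$
uniformly in real $z$ and $|s|\le a$. Choose $\varrho<\pi/(2a)$ so that this ratio is within $1/(2C)$ of one. With $X=\kappa(v-cz)$, (S.5) gives
$$
p_0(z,v)\ge\frac{f(z)G(X)}{8\pi\theta}>0.
$$

Since $G$ is integrable, (S.5) also justifies Fubini's theorem. Shifting the contour for each $|s|<a$ yields
$$
\int e^{i\omega z}p_0(z,v)\,dz=\frac{\sinh a\omega}{a\omega}\int e^{i\omega u}p(u,v)\,du .
$$
At $\omega=0$ this shows that $p_0$ is a probability density. For general $\omega$ it shows that $(Z+\varepsilon,V)$ has density $p$ when $(Z,V)$ has density $p_0$. ∎

### Proof of Theorem 4

Suppose that $\delta$ is exact, and put $\nu_u=\nu^{\uplus\exp(\delta u)}$ for every real $u$. For $z<0$, define
$$
\psi_u(z)=\int\frac{\nu_u(d\xi)}{1-z\xi},\qquad \eta_u=1-\frac1{\psi_u}.
$$
The definition of Boolean powers gives, for all $u$ and $u'$,
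$$
\psi_u=\frac1{1-e^{\delta(u-u')}\eta_{u'}}.\tag{S.6}
$$
As $V$ is bounded, some $\nu_{u'}$ has bounded support. By (S.6), every $\psi_u$ then extends analytically to a neighborhood of zero. Its Taylor coefficients are the moments of $\nu_u$, by monotone convergence of the derivatives as $z\uparrow0$. Hence the support of $\nu_u$ has a finite right endpoint $M(u)$, and the radius of convergence of $\psi_u$ is $1/M(u)$.

We first show that $M$ is continuous. Kaluza's (1928) theorem states that $1-1/\sum_{k\ge0}m_kz^k$ has nonnegative coefficients when $m_0=1$ and $(m_k)$ is positive and log-convex. It applies to the moments of $\nu_{u'}$. Expanding (S.6), the $k$th moment of $\nu_u$ is therefore $\sum_{j=1}^kc_{kj}e^{j\delta u}$ with $c_{kj}\ge0$. Taking $k$th roots shows that $\log M$ is $|\delta|$-Lipschitz.

Let $v^*=\operatorname{ess\,sup}V$. By (2.6),
$$
V\le\log M(U)-\gamma U\le v^*
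$$
almost surely, and by continuity on the whole support of $(U,V)$. By compactness, the support of $(Z,V)$ contains a point $(z^*,v^*)$. Consequently,
$$
M(u)=e^{v^*+\gamma u}\quad\text{on the uncountable set }\mathcal E=z^*+\operatorname{supp}\varepsilon.
$$

Choose $u'\in\mathcal E$ so that uncountably many $u\in\mathcal E$ satisfy $\gamma u>\gamma u'$. For such $u$ we have $1/M(u)<1/M(u')$, so $\eta_{u'}$ is analytic along $[0,1/M(u)]$. By Pringsheim's theorem, $\psi_u$ is singular at $1/M(u)$. The denominator in (S.6) must therefore vanish there:
$$
\eta_{u'}(e^{-v^*-\gamma u})=e^{-\delta(u-u')}.
$$
By analyticity, $\eta_{u'}(z)=Cz^{\delta/\gamma}$ on $(0,1/M(u'))$. But $\eta_{u'}(z)\sim z\int\xi\,\nu_{u'}(d\xi)$ as $z\to0$, so $\delta=\gamma$. Now (S.6) shows that $\nu_u$ is the point mass at $Ce^{\gamma(u-u')}$. Thus $V$ is constant, contrary to deficiency. ∎

### Proof of Theorem 5

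Replacing $y$ by $-y$ if necessary, take $\gamma>0$, and condition on $x_I$ throughout. As $I$ is correct, $R=e^{\varphi^\top x}$ is independent of $y$. For fixed $y$, put $P=(1+Re^{\gamma y})^{-1}$. The marginal odds of nonresponse are $e^{\gamma y}K(y)$, where $K(y)=E(RP)/EP$. Differentiation gives
$$
(\log K)'(y)=-\gamma\,\frac{\operatorname{Var}P}{EP\,(1-EP)}<0,
$$
which is the attenuation formula of Neuhaus et al. (1991). Also $K(-\infty)=ER$ and $K(+\infty)=1/E(R^{-1})$, and the ratio of these limits is $\Lambda$.

Thus $d\tilde F_0^\gamma/dF_0$, which is proportional to $1/K$, is strictly increasing and varies by a factor of at most $\Lambda$. The odds of $\{y>c\}$ under $\tilde F_0^\gamma$ therefore exceed those under $F_0$ by a factor in $(1,\Lambda]$. Two probabilities with such an odds ratio differ by at most $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, the maximum occurring when they sum to one. Multiplying by $\Pr(r=0\mid x_I)$ proves (4.1).

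For sharpness, take $\gamma=1$ and let $j\to\infty$. Let $R=1/j$ with probability $e_j$ and $R=1$ otherwise, where $e_j\to0$ solves $e_j(1-e_j)(j-1)^2/j=\Lambda-1$. Then $ER\cdot E(R^{-1})=\Lambda$, and with $s=e^y$,
$$
K=\frac{(1-e_j)/(1+s)+e_j/(j+s)}{(1-e_j)/(1+s)+je_j/(j+s)}.
$$
At $s=j^{-1},j^{1/2},j^2$, the values of $K$ tend to $1,1,1/\Lambda$, and the nonresponse probabilities tend to $0,1,1$. For $\varrho\in(0,1)$, give these points the masses
$$
1-\varrho,\qquad \frac{\varrho\sqrt\Lambda}{1+\sqrt\Lambda},\qquad\frac{\varrho}{1+\sqrt\Lambda}.
$$
The nonresponse rate tends to $\varrho$. At $c=\log j$, we have $F_0(c)\to\sqrt\Lambda/(1+\sqrt\Lambda)$ and $\tilde F_0^\gamma(c)\to1/(1+\sqrt\Lambda)$, so the bound is attained in the limit. Spreading each atom of $y$ over an interval of length $1/j$ gives a density with the same limits. ∎

### Proof of Theorem 6

(i) The criterion $L_I$ is finite because $d\tilde F_0^\gamma/dF_0\le\Lambda$. Since $\tilde F$ is continuous, differentiation in the intercept gives $E\tilde F(\beta_I^{\circ\top}x\mid x_I)=\tau$. Hence
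$$
\Pr(y\le\beta_I^{\circ\top}x)-\tau=E(F-\tilde F)(\beta_I^{\circ\top}x\mid x_I).
$$
The integrand vanishes where $\Lambda=1$. By Theorem 5 it has the sign of $\gamma$ where $\Lambda>1$, an event of positive probability.

(ii) By (B1), $\beta$ is the unique minimizer of $L$. A candidate that is correct and not deficient has $\tilde F=F$, so its limit is $\beta$. By (B2), the weight criterion converges uniformly in probability to $L(\sum_{I'}w_{I'}\beta_{I'}^\circ)$. The minimizers of this limit form the nonempty compact set
$$
\mathcal W=\Big\{w:\sum_{I'}w_{I'}\beta_{I'}^\circ=\beta\Big\},
$$
and $\operatorname{dist}(\hat w,\mathcal W)\to0$ in probability. By (i), the vertex $w_I=1$ is not in $\mathcal W$. Hence $\max_{\mathcal W}w_I<1$.

(iii) By reflection, take $\gamma>0$ and $\tau\ge1/2$. The center of $q$ is then nonpositive, so $q(z)\le q(-z)$ for $z\ge0$. The distribution function $F_\varepsilon$ of the error thus satisfies $F_\varepsilon(z)+F_\varepsilon(-z)\le2\tau$ for all $z$.

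Let $d=\beta_{I'}^\circ-\beta$ for a deficient candidate $I'$. If $d^\top Ex\le0$, the symmetry of $x$ gives
$$
\Pr(y\le\beta_{I'}^{\circ\top}x)=EF_\varepsilon(d^\top x)\le EF_\varepsilon\{d^\top(x-Ex)\}\le\tau,
$$
contrary to (i). So $d^\top Ex>0$ for every deficient candidate, while the other candidates have limit $\beta$. Every $w\in\mathcal W$ therefore gives zero weight to the deficient candidates. ∎

## References

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cheng, M., Xu, Y., Tian, Q. and Li, P. (2026). A goodness-of-fit test for the logistic propensity score model under nonignorable missing data. arXiv:2604.21110.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

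Guo, J. and Geng, Z. (1995). Collapsibility of logistic regression coefficients. *J. R. Stat. Soc. B* 57, 263–267.

Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform*. Princeton University Press.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28, 161–170.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *J. Amer. Statist. Assoc.* 106, 157–165.

Lin, D. Y., Psaty, B. M. and Kronmal, R. A. (1998). Assessing the sensitivity of regression results to unmeasured confounders in observational studies. *Biometrics* 54, 948–963.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *J. Econometrics* 188, 40–58.

Neuhaus, J. M., Kalbfleisch, J. D. and Hauck, W. W. (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. *Int. Stat. Rev.* 59, 25–35.

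Rosenbaum, P. R. and Rubin, D. B. (1983). Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. *J. R. Stat. Soc. B* 45, 212–218.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *J. Amer. Statist. Assoc.* 94, 1096–1120.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

Speicher, R. and Woroudi, R. (1997). Boolean convolution. *Fields Inst. Commun.* 12, 267–279.

Stanghellini, E. and Doretti, M. (2019). On marginal and conditional parameters in logistic regression models. *Biometrika* 106, 732–739.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90, 765–775.

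Whittemore, A. S. (1978). Collapsibility of multidimensional contingency tables. *J. R. Stat. Soc. B* 40, 328–340.

Xiong, W., Deng, D. and Wang, D. (2025). Semiparametric model averaging for high-dimensional quantile regression with nonignorable nonresponse. arXiv:2509.00464.
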